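# Rounds, Transactions and Deposits in Claim-or-Refund Penalty Protocols

Claude

*Autonomous unpublished manuscript*

### A Lower Bound and a Financially Fair Construction

**Abstract.** A penalty protocol pays $q$ coins to every honest party if the adversary learns the output and aborts. Friolo, Massacci, Ngo and Venturi call such a protocol *financially fair* if all honest parties bear the same net present cost. They show that the Ladder protocol, which uses two-party claim-or-refund deposits, is unfair, and they ask whether it can be made fair at comparable efficiency.

We determine how efficient claim-or-refund protocols can be against $n-1$ corruptions. Suppose a protocol for an authenticated exchange function makes $T$ deposits that expire within $R$ rounds, and no party deposits more than $V$ in total. We prove that
$$T\cdot V\ \ge\ \frac{q}{32}\; n^{2+1/(2^R-1)},$$
whatever cryptography is used off-chain. For every function with a common output, we match this bound up to a constant factor using $3R+5$ rounds. Our protocol assumes one-way functions and unfair secure computation. It is financially fair except with negligible probability, provided honest parties may burn the excess coins that cheaters leave them.

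In particular, with Ladder's budget of $O(n)$ transactions and $O(nq)$ coins per party, the optimal number of rounds is $\Theta(\log\log n)$. Ladder uses $\Theta(n)$.

## 1 Introduction

Without an honest majority, multi-party computation (MPC) cannot in general prevent the adversary from learning the output and then aborting [6]. Penalty protocols [7, 2] make such an abort expensive: the parties lock coins on a blockchain, and those who are cheated receive a compensation of $q$ coins.

Locked coins have an opportunity cost. Friolo, Massacci, Ngo and Venturi [1] measure it by the net present cost of participation, and require this cost to be equal for all honest parties. Their comparison splits the known protocols according to the escrow they use. The Ladder family [2, 8, 9] needs only two-party *claim-or-refund* deposits, and is unfair. Multi-Lock [3] and Insured MPC [5] are fair and cheaper, but rely on an escrow that handles the coins of all $n$ parties at once.

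The last open problem in [1] is whether a protocol like Ladder can be made fair with comparable efficiency and security. This leads to the following question.

> *How cheap can a financially fair penalty protocol be, if its only escrow is claim-or-refund?*

**Our Contribution.** We consider three resources: the latest deadline $R$, the number $T$ of deposits, and the largest total $V$ deposited by one party. Throughout, let
$$\varepsilon_k=\frac1{2^k-1}.$$

*A protocol.* For every $k\ge1$ and $1\le\mu\le n^{\varepsilon_k}$ we give a protocol, called Trellis, with
$$R\le 3k+5,\qquad T=O(n^{1+\varepsilon_k}/\mu),\qquad V=O(\mu nq).$$
It computes any function with a common output, from one-way functions and unfair MPC. Except with negligible probability, it is financially fair for every discount function, even under attack. To achieve this, an honest party that is left with more than its compensation burns the excess. Nothing is burnt in an honest run.

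*A lower bound.* Every claim-or-refund protocol for authenticated exchange that tolerates $n-1$ corruptions has $TV\ge (q/32)\,n^{2+\varepsilon_R}$. The protocol need not be financially fair. It may use arbitrary predicates, any input-independent setup, burning, and polynomially many off-chain messages between consecutive ledger rounds.

**Implications for Practice.** In constantly many rounds, claim-or-refund with burning reaches the cost of Multi-Lock up to a constant factor, with $O(n^{1+\varepsilon})$ transactions. It cannot combine constant rounds, linearly many transactions and linear deposits, as a stateful contract can. These statements are asymptotic, and we have not optimized the constants.

**Summary of Results.** Sections 2 and 3 fix the model. Section 4 presents Trellis, Section 5 proves the lower bound, and Section 6 compares the two. Table 1 gives an overview.

**Table 1: Comparing penalty protocols.** The cost is that of the worst-off party in an honest run, to first order in the discount rate $\delta$. CR stands for claim-or-refund.

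| Protocol | Escrow | Rounds | Transactions | Deposit per party | Cost | Financially fair |
|---|---|---|---|---|---|---|
| Multi-Lock [3] | $n$-party lock | $O(1)$ | $O(n^2)$ | $O(nq)$ | $O(\delta nq)$ | yes |
| Insured MPC [5] | contract | $O(1)$ | $O(n)$ | $O(nq)$ | $O(\delta nq)$ | yes |
| Ladder [2] | CR | $\Theta(n)$ | $O(n)$ | $O(nq)$ | $\Theta(\delta n^2q)$ | no |
| Nakai–Shinagawa [4] | CR | $O(1)$ | $O(n)$ | $\Theta(n^2q)$ | $\Theta(\delta n^2q)$ | no |
| Trellis | CR, burning | $O(k)$ | $O(n^{1+\varepsilon_k})$ | $O(nq)$ | $O(\delta knq)$ | yes |
| Trellis | CR, burning | $O(\log\log n)$ | $O(n)$ | $O(nq)$ | $O(\delta nq\log\log n)$ | yes |

## 2 Security and Efficiency

### 2.1 The Claim-or-Refund Model

There are $n\ge2$ parties $P_1,\dots,P_n$ and a security parameter $\lambda$. The adversary is static, rushing, non-uniform and polynomial-time. The parties may share any efficiently samplable setup that is independent of their inputs.

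Time proceeds in rounds $1,2,\dots$. In each round the parties first communicate off-chain, over private channels and broadcast, for polynomially many synchronous slots. They then submit commands to the ledger, which announces the successful ones to everybody.

The ledger is the functionality $\mathcal F^*_{\sf CR}$ of [2].

- **Deposit.** In round $t$, a sender locks an amount for a receiver, with a circuit $\phi$ and a deadline $\tau\ge t$. Each deposit has its own identifier, and the receiver may be the sender.
- **Claim.** In a round $t'$ with $t<t'\le\tau$, the receiver may take the amount by publishing a witness that satisfies $\phi$.
- **Refund.** An unclaimed deposit returns to its sender in round $\tau+1$.

Our proofs apply unchanged if claims are allowed only in round $\tau$. Note that $\phi$ sees only the witness, and cannot read the ledger.

We also let a party **burn** its own coins. This amounts to an unclaimable deposit that never expires, and on Bitcoin it is a payment to an unspendable output.

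The *balance* of a party is what it has received minus what it has deposited or burnt, once all deposits are resolved. The balances of all parties sum to at most zero.

### 2.2 Cryptographic Fairness with Penalties

Let $f$ be a function whose output goes to all parties, and let $H$ be the number of honest parties. The ideal functionality $\mathcal F^*_f$ of [2, 1] always returns the honest parties' safety deposits. It gives the simulator two options.

1. The simulator may abort without seeing the output, at no cost.
2. It may hand over $Hq$ coins and see the output. It then either continues, in which case the honest parties get the output and the coins are returned, or aborts, in which case each honest party gets $q$.

The simulator may burn coins but cannot create them. A protocol *$(n-1)$-securely computes $\mathcal F_f^*$* if every attack on at most $n-1$ parties can be simulated in this ideal world.

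In the *weak* variant, the simulator may also give honest parties arbitrary extra coins, in the spirit of the non-equivalent penalties of [4]. Our protocol meets the standard notion, and our lower bound applies to the weak one.

Under either notion, honest parties have nonnegative balances except with negligible probability. In an *honest execution*, where nobody is corrupted, all balances are therefore zero and nothing is burnt.

### 2.3 On-chain Efficiency

A protocol has *parameters $(R,T,V)$* if, except with negligible probability, an honest execution satisfies three conditions:

- every deadline is at most $R$;
- there are at most $T$ deposits;
- the deposits of each party total at most $V$.

A deposit causes at most one further transaction, so $T$ is the number of transactions up to a factor of two.

## 3 Financial Fairness

Let $d_{i,t}$ be what $P_i$ deposits or burns in round $t$, and let $r_{i,t}$ be what it receives. For a discount function $\eta$, the *net present cost of participation* [1] is
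$$\chi_i=\sum_t (d_{i,t}-r_{i,t})\,\eta(t).$$
Payments and receipts in the same round thus cancel.

**Definition 1** ([1], with negligible error). A protocol is *financially fair* if, for every adversary and except with negligible probability, $\chi_i=\chi_j$ for all honest $P_i,P_j$ and all $\eta$.

One might hope to make large deposits cheaply by funding them from simultaneous receipts. Security rules this out.

**Lemma 1.** *Consider a weakly secure protocol with parameters $(R,T,V)$, and suppose $\eta(t)-\eta(t+1)\ge\delta>0$ for $1\le t\le R$. In an honest execution, except with negligible probability, every party has $\chi_i\ge\delta\sum_t d_{i,t}$.*

*Proof.* Put $\ell_i(t)=\sum_{t'\le t}(d_{i,t'}-r_{i,t'})$. Suppose a corrupted $P_i$ follows the protocol up to the ledger commands of round $t$, submits only its claims, and then stays silent. Its balance is at least $d_{i,t}-\ell_i(t)$. All other balances are nonnegative, so $\ell_i(t)\ge d_{i,t}$.

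Since $\ell_i(R+1)=0$, summation by parts gives
$$\chi_i=\sum_{t=1}^{R}\ell_i(t)\big(\eta(t)-\eta(t+1)\big)\ \ge\ \delta\sum_t d_{i,t}.\qquad\square$$

## 4 Penalty Protocols

### 4.1 Earlier Protocols

The earlier protocols in Table 1 secret-share the output with an unfair MPC, and then use deposits to force the shares into the open.

In Ladder [2] the parties reveal one after another. The last party finishes by collecting a *roof* deposit from each of the others. Later variants shorten the scripts [8] or amortize the deposits over many computations [9].

Nakai and Shinagawa [4] let almost all parties reveal in parallel. Each is bound to a single aggregator by two opposite deposits of $\Theta(nq)$ coins, so the aggregator deposits $\Theta(n^2q)$.

We keep the roofs of [2] and the opposite deposits of [4]. We also use a leader's secret with staggered deadlines, as in atomic swaps [10]. The new step is to split each party's obligation among many aggregators, each answering for only a fraction of the penalty. The resulting groups grow as in parallel maximum finding, where the exponent $\varepsilon_k$ is classical [11, 12].

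### 4.2 Bond Networks

A *bond network* on $N$ leaves is a directed graph with levels $0,\dots,m$. The leaves form level $0$, and a single root $\rho$ forms level $m$. Each edge $u\to v$ goes up one level and has a weight $w(u,v)$.

Let $S(v)$ be the set of leaves from which $v$ is reachable. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total weights entering and leaving $v$, with the convention $\mathrm{out}(\rho)=Nq$. We require, for every non-leaf $v$ and every $i\in S(v)$, that
$$\sum_{u\to v,\ i\in S(u)} w(u,v)\ \ge\ \mathrm{out}(v). \tag{1}$$

An edge $u\to v$ stands for a promise by $u$ to deliver the shares of $S(u)$ or pay $w(u,v)$. Condition (1) says that if any share is missing, $v$ collects enough to cover its own promises.

**Lemma 2.** *Let $N\ge2$ and $1\le\mu\le A$ be powers of two, with $A^{2^k-1}\ge N$. There is a bond network on $N$ leaves with the following properties.*

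1. *It has $m\le k+1$, at most $3N+1$ non-leaf nodes, and at most $5NA/\mu$ edges.*
2. *All weights are multiples of $q$, and every node has $\mathrm{out}(v)\le Nq$ and $\mathrm{in}(v)\le\mu Nq$.*
3. *$\sum_{u\to v}|S(u)|\le3N^2$.*

*Proof.* Let $g_h=\min\{N,\,2^hA^{2^h-1}\}$, and let $m-1\le k$ be the first $h$ with $g_h=N$. Put $c_0=1$ and
$$c_h=\max\Big\{c_{h-1},\ \frac{g_h}{\mu g_{h-1}}\Big\}\qquad(1\le h\le m-1).$$
These numbers are powers of two. By induction, $c_h\le g_h$ and $c_h\le 2A^{2^{h-1}}/\mu$.

For each $h\le m-1$, cut the leaves into consecutive blocks of size $g_h$. The nodes of level $h$ are the pairs $(I,a)$, where $I$ is a block and $1\le a\le c_h$. For $h\ge 1$ and every level-$(h-1)$ block $J\subseteq I$, add the edge
$$\big(J,\lceil a\,c_{h-1}/c_h\rceil\big)\to(I,a)\qquad\text{of weight } Nq/c_h.$$
Finally, join every node of level $m-1$ to the root with weight $Nq/c_{m-1}$.

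A node $v=(I,a)$ of level $h$ has $S(v)=I$ and $\mathrm{out}(v)=Nq/c_h$. If $h\ge1$, each $i\in I$ lies below an incoming edge of exactly this weight, which gives (1). Moreover,
$$\mathrm{in}(v)=\frac{g_h}{g_{h-1}}\cdot\frac{Nq}{c_h}\le\mu Nq.$$
At the root, every incoming edge lies above all leaves, and their total weight is $Nq$. So (1) holds there too.

The number of edges entering level $h\le m-1$ is
$$\frac{Nc_h}{g_{h-1}}\ \le\ \frac{2NA^{2^{h-1}}}{\mu\,2^{h-1}A^{2^{h-1}-1}}=\frac{4NA}{\mu\,2^h}.$$
At most $N$ edges enter the root, so the total is at most $5NA/\mu$.

A level $1\le h<m-1$ has $Nc_h/g_h\le N/g_{h-1}\le N/2^{h-1}$ nodes, and level $m-1$ has at most $N$. This gives at most $3N+1$ non-leaf nodes.

The sum in item 3 equals $N(c_1+\dots+c_{m-1})+Nc_{m-1}$. It is at most $3N^2$, because $c_h\le g_h$ and $g_h$ at least doubles at each level. $\square$

### 4.3 The Trellis Protocol

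Let $N$ be the power of two in $[n,2n)$, and let $A$ be the least power of two with $A\ge N^{\varepsilon_k}$. Round $\mu$ down to a power of two, and take the network of Lemma 2.

Each party *hosts* one or two leaves and at most six other nodes, and acts for each of them separately. Put $t^*=2m+2$.

**Share distribution.** The parties call an unfair functionality $\mathcal F_{\tilde f}$ with unanimous abort, as in [1]. It can be realized off-chain from a common reference string under standard assumptions [16].

The functionality computes $y=f(x_1,\dots,x_n)$ and splits it into random XOR-shares $y_i$, one per leaf. It sets $y_v=0$ for the other nodes. For every node $v$ it generates a one-time signature key [17] and gives the verification key to everybody. It gives the host of $v$ the *secret* $\omega_v$, which consists of $y_v$ and its signature. If this call aborts, the protocol ends.

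**Deposits.** The protocol uses the deposits below. Here $u\to v$ ranges over the edges, $h$ is the level of $v$, and $i$ ranges over the leaves. Each circuit verifies the signatures of the listed secrets.

| Name | Paid by | Paid to | Amount | Witness | Made in round | Deadline |
|---|---|---|---|---|---|---|
| Stake | $u$ | $v$ | $w(u,v)$ | $\omega_\rho,\ \omega_v$ | $h+1$ | $t^*-h$ |
| Delivery | $v$ | $u$ | $w(u,v)$ | $\omega_v,\ (\omega_j)_{j\in S(u)}$ | $1$ | $t^*+h-1$ |
| Insurance | $\rho$ | $i$ | $q$ | $\omega_\rho,\ \omega_i$ | $1$ | $t^*$ |
| Roof | $i$ | $\rho$ | $q$ | all leaf secrets | $1$ | $t^*+m$ |
| Reserve | each party | itself | $Nq$ | unclaimable | $1$ | $t^*+m$ |

Honest parties ignore deposits of others that do not match this table. A secret is *public* once a valid copy has appeared in a claim of one of these deposits. We use two events, both visible on the ledger:

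- **Ready:** all deposits scheduled for round 1 were made.
- **Go:** Ready holds, and $\omega_\rho$ is public by the end of round $t^*-1$.

**Rules for the nodes.** Every node makes its round-1 deposits. If Ready fails, it does nothing more. Otherwise, call a node *backed* if all its incoming stakes were made. Leaves are always backed.

1. In round $h+2$, a backed node of level $h<m$ makes its outgoing stakes.
2. In round $t^*-h$, a backed node of level $h\ge1$ *activates* if it is the root or if $\omega_\rho$ is public. To activate is to claim all incoming stakes.
3. In round $t^*$, if Go holds, each leaf claims its insurance. It also claims the delivery from every parent $v$ whose secret $\omega_v$ is public.
4. In round $t^*+h$, a node of level $h\ge1$ claims every delivery or roof payable to it whose witness consists of public secrets.

If all leaf secrets are public at the end of round $t^*+m$, the parties output $\bigoplus_i y_i$. Otherwise they output $\bot$. Define the compensation
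$$b=\begin{cases}q&\text{if Go holds and some leaf secret is not public,}\\ 0&\text{otherwise.}\end{cases}$$

**Equalizing the cash flows.** Let $M=16\mu Nq$. By Lemma 2, this bounds the total of any party's deposits in the table. Each party starts a *purse* with $M$ coins, pays its deposits from the purse, and adds its receipts to it.

The *active* rounds of a party are rounds $1$ and $t^*+m+1$, together with every round in which the schedule lets one of its nodes deposit, claim or be refunded. Each party has $O(1)$ active rounds, and they are known in advance.

In every active round except the last, the party *parks* what remains in its purse. That is, it makes an unclaimable deposit that is refunded in its next active round. It knows the amount to park, since its valid claims always succeed and its refunds are determined by earlier rounds. In round $t^*+m+1$ it burns whatever exceeds $M+b$ and keeps the rest.

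### 4.4 Analysis

**Theorem 1.** *Assume one-way functions. Let $f$ be a polynomial-time $n$-party function with a common output, let $k\ge1$, and let $1\le\mu\le n^{\varepsilon_k}$. In the $(\mathcal F_{\tilde f},\mathcal F^*_{\sf CR})$-hybrid model with burning:*

1. *Trellis $(n-1)$-securely computes $\mathcal F^*_f$, with a straight-line simulator.*
2. *Trellis is financially fair in the sense of Definition 1.*
3. *It has $R\le3k+5$, $T=O(n^{1+\varepsilon_k}/\mu)$ and $V=O(\mu nq)$, with absolute constants. Its witnesses contain $O(n^2)$ secrets in total.*

Call it a *forgery* if the adversary presents a valid secret of an honestly hosted node before that node has used it, or a valid secret for a node $v$ with a value other than $y_v$. By one-time unforgeability, forgeries have negligible probability.

The *gain* of a node is the amount it claims minus the amount claimed from it.

**Lemma 3.** *In an execution without forgeries, every honestly hosted node has gain at least $0$, and every honestly hosted leaf has gain at least $b$.*

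*Proof.* *A node $v$ of level $1\le h<m$.* Suppose an outgoing stake of $v$ is claimed. Then $v$ made that stake, so Ready holds and $v$ is backed. The claim publishes $\omega_\rho$ by round $t^*-h-1$. Hence $v$ activates.

If $v$ does not activate, it therefore loses no stake. It also never uses $\omega_v$, so it loses no delivery.

If $v$ activates, it collects $\mathrm{in}(v)$, which equals the total of the deliveries it has deposited. These expire in round $t^*+h-1$. There are two cases at the end of that round.

- All secrets of $S(v)$ are public. Any parent that claimed a stake from $v$ published its own secret in doing so. In round $t^*+h$, node $v$ claims that parent's delivery, which has the same amount and exists because Ready holds.
- Some $\omega_i$ with $i\in S(v)$ is not public. Then no child $u$ with $i\in S(u)$ has claimed its delivery from $v$. By (1), these refunds total at least $\mathrm{out}(v)$, which covers all stakes of $v$.

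In both cases the gain is nonnegative.

*The root.* If it does not activate, then $\omega_\rho$ is never used and none of its deposits is claimed. If it activates, the stakes it collects cover its deliveries, and it loses at most $Nq$ in insurance. If all leaf secrets are public by round $t^*+m-1$, it recovers $Nq$ from the roofs. Otherwise (1) gives it at least $Nq$ in refunded deliveries.

*A leaf $i$.* Its stakes are made only if Ready holds, and claiming one publishes $\omega_\rho$ by round $t^*-1$. So if Go fails, it loses no stake. It also never uses $\omega_i$, so its roof is refunded. In this case $b=0$.

If Go holds, the leaf collects $q$ in insurance, and recovers each lost stake through the matching delivery. It loses its roof only if all leaf secrets become public, and then $b=0$. $\square$

*Proof of Theorem 1.* We condition on the absence of forgeries.

*Financial fairness.* If share distribution aborts, no honest party moves any coins. Otherwise, the purse of an honest party never becomes negative, by the choice of $M$. It ends with $M$ plus the gains of the party's nodes. Every party hosts a leaf, so by Lemma 3 this is at least $M+b$.

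The party's net outflow is thus $M$ in round $1$, zero in each intermediate round, and $-(M+b)$ in round $3m+3$. The value $b$ is determined by the ledger. Every honest party therefore has
$$\chi_i=M\,\eta(1)-(M+b)\,\eta(3m+3). \tag{2}$$

*Efficiency.* The last deadline is $3m+2\le3k+5$. There are two deposits per edge and $O(n)$ others, including those used for parking. Since $A=O(n^{\varepsilon_k})$, Lemma 2 gives the bound on $T$. A purse never exceeds $O(M)$ and is parked $O(1)$ times, so $V=O(M)$. The bound on witnesses follows from Lemma 2(3), together with the $N^2$ secrets in the roofs.

*Security.* In an honest execution, all nodes are backed and all non-leaves activate. Hence Go holds, and the insurance claims publish every share.

Now suppose $1\le H\le n-1$. The simulator $\mathsf S$ works as follows.

1. It emulates $\mathcal F_{\tilde f}$, records the corrupted inputs, and generates all keys. It gives uniformly random shares to the corrupted leaves.
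2. It emulates the ledger and runs the honest parties' code. No honest leaf secret is needed before round $t^*$, or at all if Go fails. If share distribution aborts or Go fails, $\mathsf S$ aborts $\mathcal F_f^*$ at no cost and completes the emulation.
3. If Go holds, $\mathsf S$ submits the corrupted inputs and $Hq$ coins at the start of round $t^*$, and receives $y$. It samples the honest shares uniformly subject to $\bigoplus_i y_i=y$, signs them, and carries on.
4. In that case, after round $t^*+m$, it tells $\mathcal F_f^*$ to continue if all leaf secrets are public, and to abort otherwise.

At least one leaf is honestly hosted, so the adversary's view has the real distribution. The honest outputs agree in the two worlds, and in both worlds every honest balance is exactly $b$.

It remains to check that $\mathsf S$ never lacks coins. At any moment, let $\Pi$ be what the corrupted parties have paid so far minus what they have received. Then $\mathsf S$ holds $\Pi$ coins, less any that it has given to $\mathcal F^*_f$ and not recovered.

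Imagine that the adversary falls silent at this moment. No forgery follows, so Lemma 3 shows that the corrupted parties end with total balance at most $0$. Hence $\Pi$ is at least the sum of the refunds they are certain to receive.

In particular, $\Pi\ge0$ at all times. If Go holds, some corrupted party has made its reserve, so $\Pi\ge Nq\ge Hq$ through round $t^*+m$. After that round the honest gains total at least $Hb$, so $\Pi\ge Hb$. This is exactly the amount that $\mathcal F^*_f$ has kept. Thus $\mathsf S$ can make every payment, and it burns what is left. $\square$

**Remark.** Burning is used only in the last step. If honest parties keep their excess, the protocol runs on the unmodified $\mathcal F^*_{\sf CR}$ with the same parameters. It is then weakly secure, since $\mathsf S$ can hand over the excess, and it remains financially fair in honest executions.

## 5 Theoretical Analysis of Claim-or-Refund Protocols

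### 5.1 The Lower Bound

We use an $n$-party form of the authenticated swap of Gordon and Katz [15]. Party $P_i$ holds $x_i\in\mathrm{GF}(2^\lambda)$. For each ordered pair $i\ne j$, party $P_j$ holds a key $(\alpha_{ij},\beta_{ij})$ and party $P_i$ holds a tag.

The function $f^{\sf ex}$ outputs $x=(x_1,\dots,x_n)$ if every tag equals the corresponding $\alpha_{ij}x_i+\beta_{ij}$. Otherwise it outputs "invalid". We draw the values and keys uniformly, with correct tags.

**Theorem 2.** *Let $\pi$ be a protocol in the model of Section 2.1 that $(n-1)$-securely computes $f^{\sf ex}$ with penalty $q$. Weak, stand-alone security suffices. If $\pi$ has parameters $(R,T,V)$ with $R\ge2$, then for all sufficiently large $\lambda$,*
$$T\cdot V\ \ge\ \frac q{32}\,n^{2+\varepsilon_R}.$$

Besides correctness and nonnegative honest balances, the proof uses one consequence of security.

> **(F)** Let $P_j$ be the only honest party, and let the adversary output a polynomial-size list. Except with negligible probability, if the list contains $x$, then $P_j$ outputs $x$ or has balance at least $q$.

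It suffices to check (F) in the ideal world. The corrupted inputs are independent of $x_j$. So the probability that the simulator lists $x$, having received either nothing or "invalid", is negligible. A valid output other than $x$ requires a forged tag. Finally, if the simulator receives $x$, then $P_j$ gets $x$ or the compensation.

The idea of the proof is that a lone honest party cannot rely on seeing claims between other parties, because the adversary can simulate those claims privately. We can therefore force information to travel along existing deposits only, one hop per round. We can also block a deposit, at a price equal to its amount.

Combining views that are each possible on their own follows Fischer, Lynch and Merritt [13]. Limiting the speed of information follows the broadcast lower bound in [14]. The search for the step at which a secret is given away follows Cleve [6].

### 5.2 Local Executions

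Pad $\pi$ so that it has a fixed schedule of slots, counting the ledger commands of each round as one slot. Split every slot into $n$ *steps*. The $j$-th step is *owned* by $P_j$ and consists of everything $P_j$ sends in that slot. Number all steps $1,\dots,Z$, where $Z$ is polynomial in $\lambda$.

Fix each party's input, setup string and random coins, which we call its *private data*. This determines the honest execution. Let $G$ be its set of deposits, and let $G_p\subseteq G$ be those made in the first $p$ steps.

Fix thresholds $\theta_1,\dots,\theta_R\in(0,\infty]$. For a set $D$ of deposits and a party $i$, put $B_0(D,i)=\{i\}$. For $r=1,\dots,R$, consider the deposits in $D$ whose receiver lies in $B_{r-1}(D,i)$.

- Those of amount less than $\theta_r$ form the set $C_r(D,i)$.
- The senders of the others, together with $B_{r-1}(D,i)$, form $B_r(D,i)$.

Write $C(D,i)=\bigcup_r C_r(D,i)$, and let $\mathrm{amt}(\cdot)$ denote the total amount of a set of deposits. All these sets can only grow when $D$ grows.

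The *local execution* $\mathcal L(p,i)$ runs every party honestly, each with its own copy of the ledger. The first $p$ steps are delivered as in the honest execution, and their ledger commands enter all copies. For later steps:

1. Off-chain messages to other parties are dropped.
2. A party's ledger commands enter its own copy.
3. A successful claim in round $r$ of a deposit in $G_p\setminus C_r(G_p,i)$ also enters the copy of that deposit's sender.

Nothing else passes between the parties. Each party's balance is computed in its own copy.

**Lemma 4.** *Suppose all deadlines in $G$ are at most $R$. For all $p$ and $i$:*

1. *For every $j$, there is an efficient adversary corrupting everyone but $P_j$ under which $P_j$ has the same view, output and balance as in $\mathcal L(p,i)$.*
2. *The balances in $\mathcal L(p,i)$ sum to at most $\mathrm{amt}(C(G_p,i))$.*
3. *The outputs in $\mathcal L(p,i)$ of the parties outside $B_R(G_p,i)$ are efficiently computable from the private data of the parties other than $P_i$ and the steps that $P_i$ owns among the first $p$.*

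*Proof.* (1) The adversary plays honestly for $p$ steps. It then runs the corrupted parties and their ledger copies internally, following the rules of $\mathcal L(p,i)$. Being rushing, it knows $G_p$ in time, and it reads the claims of $P_j$ from the real ledger. The only further commands it submits are the claims that rule 3 forwards to $P_j$. They succeed, because the deposits are real and the witnesses are valid. The real ledger thus coincides with the copy of $P_j$.

(2) Consider what each deposit contributes to the sum of balances. A deposit made after step $p$ appears only in its sender's copy, and contributes zero. So does any deposit from a party to itself.

Any other deposit contributes zero if it is unclaimed, or if both its sender and its receiver see the claim. In the remaining case the receiver claims it while the sender is refunded. The deposit then contributes its amount, and it lies in $C(G_p,i)$. Burning only lowers the sum.

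(3) The given data determine the first $p$ steps. We show by induction on $r$ that they also determine the views, through round $r$, of the parties outside $B_r(G_p,i)$.

Apart from the first $p$ steps, such a party hears from others only through forwarded claims. Suppose a claim forwarded to it in round $r$ came from a member of $B_{r-1}(G_p,i)$. The deposit is not in $C_r(G_p,i)$, so its amount is at least $\theta_r$. Its sender would then lie in $B_r(G_p,i)$, a contradiction.

Hence every such claim comes from outside $B_{r-1}(G_p,i)$, and is computable by induction. After round $R$ nothing is forwarded. $\square$

### 5.3 A Cut Inequality

**Lemma 5.** *For any fixed thresholds, except with negligible probability over the private data,*
$$\sum_{i=1}^n\Big(\mathrm{amt}(C(G,i))+q\,|B_R(G,i)|\Big)\ \ge\ q\,\frac{n(n+1)}2 .$$

*Proof.* For $0\le p<Z$, let $Y_i(p)$ be the list of outputs in Lemma 4(3). Let $Y_i(Z)$ be the list of outputs of the parties other than $P_i$ in the honest execution. For every $p$, the other parties can jointly compute $Y_i(p)$ from the steps that $P_i$ owns among the first $p$.

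By correctness, $x\in Y_i(Z)$. Let $u_i$ be the least $p$ with $x\in Y_i(p)$. Let $p_i$ be the last step owned by $P_i$ with $p_i\le u_i$.

This step exists except with negligible probability. Otherwise $x_i$ would appear in one of polynomially many lists computed from data independent of $x_i$. The steps $p_1,\dots,p_n$ are distinct, since they have different owners.

We claim that, except with negligible probability, the following hold for all $p,i,j$ at once:

- **(a)** $P_j$ has a nonnegative balance in $\mathcal L(p,i)$.
- **(b)** If $p_j\le p$, then in $\mathcal L(p,i)$ party $P_j$ outputs $x$ or has balance at least $q$.

Take the adversary of Lemma 4(1). Let it also output $Y_j(u)$ for every $u$ such that $P_j$ owns no step in $(p,u]$; this includes all $u\le p$. It can compute these lists, because it has seen the steps that $P_j$ owns among the first $p$.

If $p_j\le p$, then $u_j$ is one of these values of $u$, so the adversary lists $x$. Now (a) follows from security and (b) from (F). A union bound over the polynomially many triples $(p,i,j)$ proves the claim.

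Fix $i$ and put $p=p_i-1$. Let $a_i$ be the number of $j$ with $p_j\le p_i$. Since $p<u_i$, no party outside $B_R(G_p,i)$ outputs $x$ in $\mathcal L(p,i)$.

The set $B_R(G,i)$ contains $B_R(G_p,i)$, and in particular contains $i$. So at least $a_i-|B_R(G,i)|$ parties have $p_j\le p$ and do not output $x$. By (b), each of them has balance at least $q$. By (a), all other balances are nonnegative. Lemma 4(2) now gives
$$q\big(a_i-|B_R(G,i)|\big)\ \le\ \mathrm{amt}(C(G_p,i))\ \le\ \mathrm{amt}(C(G,i)).$$
The numbers $a_i$ are a permutation of $1,\dots,n$. Summing over $i$ proves the lemma. $\square$

### 5.4 Proof of Theorem 2

Put $\kappa=TV/(n^2q)$.

First apply Lemma 5 with all thresholds infinite. Then $B_R(G,i)=\{i\}$, and $C(G,i)$ is the set of deposits payable to $P_i$. Hence
$$TV\ \ge\ \mathrm{amt}(G)\ \ge\ q\,n(n-1)/2,$$
so $\kappa\ge1/4$.

Next define $s_0=1$ and
$$\theta_r=\frac{n^2q}{2^{r+2}\,T\,s_{r-1}},\qquad s_r=\min\Big\{n,\ s_{r-1}\big(1+\lfloor V/\theta_r\rfloor\big)\Big\}.$$

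We claim that each party $j$ lies in $B_r(G,i)$ for at most $s_r$ values of $i$. This is clear for $r=0$. If $j\in B_r(G,i)$, then $B_{r-1}(G,i)$ contains either $j$ or the receiver of a deposit of $P_j$ with amount at least $\theta_r$. There are at most $\lfloor V/\theta_r\rfloor$ such deposits, so the claim follows by induction.

A deposit therefore lies in $C_r(G,i)$ for at most $s_{r-1}$ values of $i$, and only if its amount is below $\theta_r$. Thus
$$\sum_i\mathrm{amt}(C(G,i))\le\sum_{r=1}^R T\theta_rs_{r-1}\le\frac{n^2q}4,\qquad\sum_i|B_R(G,i)|\le ns_R.$$
Lemma 5 now yields $s_R\ge n/4$.

On the other hand, $V/\theta_r=2^{r+2}\kappa s_{r-1}\ge1$, and so $s_r\le2^{r+3}\kappa s_{r-1}^2$. The numbers $z_r=2^{r+5}\kappa s_r$ therefore satisfy $z_r\le z_{r-1}^2$, with $z_0=32\kappa$. Since $R\ge2$,
$$n\ \le\ 4s_R\ \le\ 2^Rs_R=\frac{z_R}{z_0}\ \le\ (32\kappa)^{2^R-1}.$$
Hence $\kappa\ge n^{\varepsilon_R}/32$. $\square$

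## 6 Comparison over Cost and Efficiency

Take any protocol for $f^{\sf ex}$ covered by Theorem 2. With $k=R$, Trellis uses at most $3R+5$ rounds, and its product of transactions and deposits is $O(TV)$. So when burning is available, financial fairness costs only constant factors in these two measures.

The lower bound also applies to the net present cost.

**Corollary 1.** *In the setting of Theorem 2, suppose $\eta(t)-\eta(t+1)\ge\delta>0$ for $1\le t\le R$. If every party has $\chi_i\le X$ in honest executions, then*
$$T\cdot X\ \ge\ \frac{\delta q}{32}\,n^{2+\varepsilon_R}.$$

*Proof.* By Lemma 1, the protocol has parameters $(R,T,X/\delta)$. $\square$

For $\eta(t)=e^{-\delta t}$, equation (2) shows that each honest party in Trellis has cost at most $(3k+5)M\delta$. With $\mu=1$ and constant $k$ this is $O(\delta nq)$, the order of Multi-Lock. In Ladder, the last party has cost $(n-1)q\,(\eta(2)-\eta(2n))$ [1], which is about $2\delta n^2q$ when $n\delta$ is small.

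**Corollary 2.** *Fix a sufficiently large constant $C$. Under the assumptions of Theorem 1, consider the $(n-1)$-secure protocols for $f^{\sf ex}$ with $T\le Cn$ and $V\le Cnq$. The least achievable $R$ satisfies*
$$\log_2\log_2n-O(1)\ \le\ R\ \le\ 3\log_2\log_2n+O(1),$$
*whether or not financial fairness is required.*

*Proof.* Theorem 2 gives $n^{\varepsilon_R}\le32C^2$, that is, $2^R-1\ge\log_2n/\log_2(32C^2)$. For the upper bound, apply Theorem 1 with $\mu=1$ and $k=\lceil\log_2(1+\log_2n)\rceil$, so that $n^{\varepsilon_k}\le2$. $\square$

Theorem 2 also explains the large deposit in [4]. With $O(n)$ transactions and constantly many rounds, some party must deposit $n^{1+\Omega(1)}q$. Taking $\mu=n^{\varepsilon_k}$ in Theorem 1 lowers the exponent from $2$ to any constant above $1$.

## 7 Conclusions and Open Problems

### 7.1 Lessons Learnt

Ladder's linear round complexity is not forced by claim-or-refund. Neither is its financial unfairness, once excess coins can be burnt. Trellis keeps Ladder's asymptotic number of transactions, deposits and published shares, and needs only $O(\log\log n)$ rounds. This answers the efficiency question in [1] by a new protocol; it is not a compiler for arbitrary protocols.

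The real limit of claim-or-refund is that a deposit cannot observe the rest of the ledger. A party's liability must reach everyone else through a shallow network of deposits, and such a network needs either many edges or heavily loaded nodes.

### 7.2 Open Problems

*The constant in the round complexity.* Our bounds differ by a factor of three. Trellis crosses the network three times, while the lower bound accounts for one crossing.

*Fairness without burning.* Without burning, our protocol is financially fair only in honest executions. We do not know the optimal round complexity of financial fairness under attack in that model.

*Reactive functionalities.* Trellis handles a single stage. It remains open whether the same trade-off is achievable for multi-stage applications such as poker.
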